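# The Minimax Rate for the Low-Rank Component of a Latent Variable Gaussian Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The precision matrix of a latent variable Gaussian graphical model is a sparse matrix plus a low-rank matrix. Existing guarantees bound the two estimation errors together. We determine the minimax rate for the low-rank component alone. Consider $n\ge d$ samples in dimension $d$, with $s\ge 2d$ nonzero off-diagonal entries in the sparse component. Under the eigenvalue and spikiness assumptions of Xu, Ma and Gu (2017), the squared Frobenius risk has order
$$\min\Big\{1,\ \frac dn+\frac{s}{d\sqrt{n\log(en/d)}}+\frac{s}{d^2}\Big\}.$$
If instead the graph has maximum degree $k\le c_0d$, the order is $\min\{1,\ d/n+k^2/(n\log(e+k^2/d))\}$. So the oracle rate $d/n$ survives exactly up to degree of order $\sqrt d$. Our lower bound hides a change in the latent loadings among many weak edges. It is attained in polynomial time by gradient descent with a deconvolved sine score.

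## 1 Introduction

The zeros of the precision matrix $\Omega^*$ of a $d$-dimensional Gaussian vector describe its conditional independence graph. When $r$ further variables are unobserved, the precision matrix of the observed ones has the form $\Omega^*=S^*+L^*$. Here $S^*$ is sparse, and $L^*$ has rank at most $r$ and records the effect of the hidden variables. This is the latent variable Gaussian graphical model (LVGGM) of Chandrasekaran et al. (2012).

Xu, Ma and Gu (2017) proposed a fast nonconvex estimator for this model. They assume that $L^*$ is not spiky, and they allow the number $s^*$ of nonzero entries of $S^*$ to be as large as a small multiple of $d^2$. Their Theorem 4.5 bounds the squared error of both components by the order $\max\{s^*\log d/n,\ rd/n\}$. Their Remark 4.6 and Section 5.1 assign the first term to $S^*$ and the second to $L^*$.

For dense graphs the two terms differ by a factor of nearly $d$. A user interested in the latent variables therefore cannot tell how much an unknown graph costs.

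In this paper we show that neither term is the right rate for $L^*$ in general. We prove matching lower and upper bounds, including the logarithmic factors, with the following consequences.

- **Total sparsity.** The risk contains a term that decays like $n^{-1/2}$. For example, take $s^*\asymp d^{7/4}$ and $n\asymp d^{15/8}$. The two terms above are $d^{-1/8}\log d$ and $d^{-7/8}$, while the minimax risk has order $d^{-3/16}/\sqrt{\log d}$.
- **Maximum degree.** An unknown graph of degree $k\lesssim\sqrt d$ costs only a constant factor. A larger degree adds $k^2/(n\log(e+k^2/d))$ to the risk. The earlier bound is $dk\log d/n$.
- **Sample size.** With average degree $\bar k=o(d)$, consistent estimation of $L^*$ is possible exactly when $n\gg d+\bar k^2/\log(e+\bar k^2/d)$. Xu et al. require $n\gtrsim d\bar k\log d$.

Section 2 discusses earlier work. Section 3 describes the model and the estimator, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

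**Notation.** We write $A_i$ for row $i$ of a matrix $A$ and $|\cdot|$ for the Euclidean norm. The spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. We also use $\|A\|_{\infty,\infty}=\max_{ij}|A_{ij}|$, $\|A\|_{1,1}=\sum_{ij}|A_{ij}|$ and $\|A\|_{2,\infty}=\max_i|A_i|$. Unless indicated otherwise, $c$, $C$ and the constants in $\asymp$ and $\lesssim$ depend only on the model constants $\nu,\alpha,\sigma$. The dimension $d$ is always assumed to exceed a constant of this kind.

## 2 Related Work

Frobenius error bounds for the LVGGM were given by Meng et al. (2014) and Xu et al. (2017). Both contain the full cost $s^*\log d/n$ of estimating the sparse part. Peng and Shen (2026) proved a lower bound of order $(dk+dr)/n$ on the squared Frobenius error, which also includes the cost of the sparse part. For matrices observed in independent noise, Agarwal et al. (2012) and Klopp et al. (2017) gave lower bounds for the joint error. Our term $s/d^2$ is the radius of non-identifiability of Agarwal et al. and is not new. To our knowledge, the minimax rate for $L^*$ alone has not been determined before.

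In robust PCA, Chen et al. (2021) obtained the oracle rate for the low-rank part when the outliers have random locations and signs. They also gave an example in which non-random signs bias their convex program. Shen and Xia (2023) obtained optimal rates under Huber contamination, with error linear in the contamination fraction. In our problem the edges are arbitrary, but they are observed through the same noise as the other entries, and this allows a logarithmic gain.

The closest idea comes from estimating a scalar location when $k$ of $d$ independent Gaussian observations have shifted means. Kotekal and Gao (2024) showed that, for $k\le d/4$ and unit variance, the squared error has order $1/d+k^2/(d^2\log(e+k^2/d))$. They built on the Fourier estimators of Cai and Jin (2010), and they credit Carpentier and Verzelen with an independent derivation for small $k/d$. We take from this work the use of a high frequency and the form of the logarithm.

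Here the noise is a dependent inverse Wishart matrix, the loadings are unknown, and the edges may be spread unevenly over the rows. Our new ingredients are a reduction of one row of the Wishart experiment to a Gaussian shift, a deconvolved score for inverse Wishart entries, and a two-frequency analysis that handles unequal degrees.

We also use several standard devices: priors with matching moments (Lepski et al., 1999; Cai and Low, 2011), factored gradient descent with row clipping (Chen and Wainwright, 2015; Tu et al., 2016; Yi et al., 2016), and geometrically growing batches. Our comparison of two frequencies is in the spirit of Lepski's method.

## 3 The Proposed Estimator and Algorithm

### 3.1 Latent Variable GGMs

We observe $n$ independent samples from $N(0,(\Omega^*)^{-1})$, where
$$\Omega^*=S^*+L^*,\qquad L^*=-Z^*Z^{*\top},\qquad Z^*\in\mathbb R^{d\times r},\quad r=\operatorname{rank}(L^*).$$
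A pair $i\ne j$ is an *edge* if $S^*_{ij}\neq0$. The degrees $k_i$ satisfy
$$\max_i k_i\le k,\qquad \sum_i k_i\le s,\qquad\text{where }1\le k\le d\text{ and }s\le dk.\tag{3.1}$$
Three constants $\nu,\alpha,\sigma$ control the spectrum of $\Omega^*$, the entries of $L^*$ and the nonzero eigenvalues of $L^*$; see Section 4.

For $N\ge d$ define
$$\kappa_N=\min\big\{k,\sqrt{N\log(eN/d)}\big\},\qquad t_N=\log\Big(e+\frac{\kappa_N^2}d\Big),\qquad \varphi(N)=\frac dN+\frac{s\,\kappa_N}{d\,N\,t_N}.\tag{3.2}$$
For $N<d$ put $\varphi(N)=1$. The quantity $\kappa_N$ will turn out to be the least favorable degree. We consider two regimes.

- **Regime I:** $k\le c_0d$ for a small constant $c_0$. Put $\bar\varphi=\varphi$.
- **Regime II:** $k=d$ and $s\ge2d$, so only the total sparsity is restricted. Put $\bar\varphi=\varphi+s/d^2$.

### 3.2 The Proposed Estimator

Let $X\in\mathbb R^{N\times d}$ be a batch of $N\ge4d$ samples, and let $p=N-d+1$. Define
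$$Y=p\,(X^\top X)^{-1},\qquad V_{ij}=p^{-1}\min\{Y_{ii}Y_{jj}-Y_{ij}^2,\ 4\nu^2\}.$$
Thus $Y_{ij}$ estimates $\Omega^*_{ij}$, and $V_{ij}$ estimates its variance. For a frequency $\omega>0$ and a symmetric matrix $L$, the *score* $\Psi_\omega(L)$ has zero diagonal and off-diagonal entries
$$\Psi_\omega(L)_{ij}=\omega^{-1}\exp(\omega^2V_{ij}/2)\,\sin\big(\omega(Y_{ij}-L_{ij})\big).\tag{3.3}$$

The exponential factor undoes the smoothing caused by the noise. On a non-edge, the mean score is close to $L^*_{ij}-L_{ij}$ when this difference is small. On an edge it is $O(1/\omega)$, whatever the edge weight. A high frequency therefore pushes the influence of an edge below the noise level, at the price of a larger variance.

Nodes of small and large degree call for different frequencies. For a batch of size $N$ we set
$$\omega_0=\frac{\sqrt N}{8\nu},\qquad\omega_1=\frac{\sqrt{Nt_N}}{8\nu},\qquad\lambda=\frac{e^{t_N/4}}{\sqrt N}.$$
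In Regime II, both frequencies are capped at $\gamma d/(2\alpha)$, where $\gamma$ is a small constant.

### 3.3 The Proposed Algorithm

Put $\eta=1/(4\alpha)$ and $\rho=\sigma/(80\alpha)$, and let $c_1\le1/4$ be a small constant. Let $\Pi$ project each row of a matrix onto the ball of radius $\sqrt{\alpha/d}$ about the origin.

**Algorithm 1: Deconvolved gradient descent**

1. Let $N_0$ be the least integer with $\varphi(N_0)\le c_1$. Put $N_{j+1}=\lfloor(1+\rho/4)N_j\rfloor$.
2. If $n<2N_0$, or if $s>c_1d^2$ in Regime II, return $\widehat L=0$.
3. Compute $Z$ by Algorithm 2 from a batch of size $N_0$.
4. For $j=0,1,\dots$, while $N_j$ unused samples remain, take a fresh batch of size $N_j$ and do the following.
   - Compute $G^{(a)}=\Psi_{\omega_a}(-ZZ^\top)Z$ for $a=0,1$.
   - For each $i$, let $G_i$ be the projection of $G^{(0)}_i$ onto the ball of radius $\lambda$ about $G^{(1)}_i$.
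   - Replace $Z$ by $\Pi(Z-\eta G)$.
5. Return $\widehat L=-ZZ^\top$.

**Algorithm 2: Initialization**

1. Let $\widehat M$ be the Frobenius projection of $-\Psi_{\omega_1}(0)$ onto $\{M\succeq0:\ \max_iM_{ii}\le\alpha/d\}$.
2. Keep the eigenvalues of $\widehat M$ above $\sigma/2$, and factor the result as $ZZ^\top$ with $Z$ of full column rank.
3. Return $\Pi(Z)$.

The initialization is one semidefinite program. There are $O(\log n)$ iterations, and each costs $O(d^2r)$ operations once $Y$ is formed.

## 4 Main Theory

Fix constants $\nu\ge5$, $\alpha\ge4$ and $0<\sigma\le1$.

**Assumption 4.1.** The eigenvalues of $\Omega^*$ lie in $[1/\nu,\nu]$.

**Assumption 4.2.** We have $\|L^*\|_{\infty,\infty}\le\alpha/d$, and every nonzero eigenvalue of $-L^*$ is at least $\sigma$.

These are the conditions of Xu et al. (2017), who also treat the three parameters as constants. They force $r\le\alpha/\sigma$, because $\operatorname{tr}(-L^*)\le\alpha$. Theorem 4.9 covers growing rank.

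Let $\mathcal M(s,k)$ be the class of pairs $(S^*,L^*)$ satisfying (3.1) and both assumptions. Its minimax risk is
$$\mathfrak R(s,k)=\inf_{\widehat L}\sup_{\mathcal M(s,k)}\mathbb E\|\widehat L-L^*\|_F^2 .$$

**Theorem 4.3 (Lower bound).** For all $n\ge 1$, $1\le k\le d$ and $s\le dk$, every estimator satisfies
$$\sup_{\mathcal M(s,k)}\mathbb P\Big(\|\widehat L-L^*\|_F^2\ge c\min\{1,\varphi(n)\}\Big)\ge\frac15 .$$
In Regime II this holds with $\bar\varphi$ in place of $\varphi$. One latent variable suffices for both statements.

**Theorem 4.4 (Upper bound).** There are constants $\gamma,c_1,c_0$ such that, in both regimes and for every pair in $\mathcal M(s,k)$, Algorithm 1 satisfies
$$\|\widehat L-L^*\|_F^2\le C\min\{1,\bar\varphi(n)\}$$
with probability at least $1-C\log(en)\exp(-d^{1/5})$. If $\bar\varphi(n)\le c$, then on the same event $\operatorname{rank}(\widehat L)=r$.

**Corollary 4.5.** Let $d\le n\le\exp(d^{1/6})$. In both regimes, $\mathfrak R(s,k)\asymp\min\{1,\bar\varphi(n)\}$. In particular,
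$$\mathfrak R(s,d)\asymp\min\Big\{1,\ \frac dn+\frac s{d\sqrt{n\log(en/d)}}+\frac s{d^2}\Big\}\qquad(2d\le s\le d^2),\tag{4.1}$$
$$\mathfrak R(dk,k)\asymp\min\Big\{1,\ \frac dn+\frac{k^2}{n\log(e+k^2/d)}\Big\}\qquad(1\le k\le c_0d).\tag{4.2}$$

**Remark 4.6.** By (4.1), the rate $d/n$ assigned to $L^*$ by Xu et al. is attainable over their class if and only if
$$s\lesssim d^2\min\big\{\sqrt{\log(en/d)/n},\ d/n\big\}.$$
The middle term of (4.1) is not caused by non-identifiability. It is also present in Regime I when $k^2\ge n\log(en/d)$. Separately, their Theorems 4.5 and 4.8 together give an error that vanishes as $n\to\infty$, so they need either the term $s/d^2$ or a further assumption.

**Remark 4.7.** Put $\bar k=s/d$. The risk (4.1) tends to zero exactly when $\bar k=o(d)$, $n\gg d$ and $n\log(en/d)\gg\bar k^2$. The last two conditions together are equivalent to
$$n\gg d+\frac{\bar k^2}{\log(e+\bar k^2/d)}.$$
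For example, $O(d)$ samples give the number of latent variables, and estimate $L^*$ to any fixed accuracy, in the presence of $d^{3/2}$ unknown edges.

**Remark 4.8.** Marginalization gives $L^*\preceq0$, whereas Xu et al. parametrize $L^*=+Z^*Z^{*\top}$. Our results hold for that sign as well. Replace $L_\theta$ by $-L_\theta$ in Section A.1, and apply the algorithm to $-Y$ to estimate $-L^*$.

For growing rank, let $\mathcal M_r(k)$ consist of the pairs that satisfy Assumption 4.1, have degrees at most $k$, and satisfy $\operatorname{rank}(L^*)\le r$ and $\|L^*\|_{\infty,\infty}\le2\alpha r/d$, with the nonzero eigenvalues of $-L^*$ in $[\sigma,\alpha]$.

**Theorem 4.9.** Fix $\epsilon_0\in(0,1/2)$. Suppose that $k\ge d^{1/2+\epsilon_0}$ and $k^2/\log d\le n\le d^2/(r^2\log d)$. Then
$$\inf_{\widehat L}\sup_{\mathcal M_r(k)}\mathbb E\|\widehat L-L^*\|_F^2\asymp\frac{rk^2}{n\log d}.$$
The constants, including the lower limit on $d$, may depend on $\epsilon_0$ but not on $r$. The rate is attained in polynomial time.

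## 5 Conclusions

We found the minimax rate for the latent component of an LVGGM when the graph is a nuisance. The obstruction is a large number of edges that are individually too weak to detect but together imitate a change in the loadings.

Our estimator uses $s$, $k$ and the model constants, and we have neither optimized its constants nor tested it numerically. We leave open adaptation to these parameters, the transition between the two regimes, and growing rank outside the range of Theorem 4.9.

## A Proof of Main Theoretical Results

We drop the subscripts of $\kappa_N$ and $t_N$ when the sample size is clear. Note that $e\le e^{t}\le2d$.

**Lemma A.1.** Let $d\le N\le N'$.

(i) We have $\kappa_N^2\le2Nt_N$. If $\kappa_N<k$, then also $\kappa_N^2\ge Nt_N/2$.

(ii) The ratios $N't_{N'}/(Nt_N)$, $\varphi(N)/\varphi(N')$ and $\bar\varphi(N)/\bar\varphi(N')$ lie in $[1,(N'/N)^3]$.

### A.1 Proof of Theorem 4.3

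The first lemma constructs rare edges that conceal a small shift in one entry.

**Lemma A.2.** Let $q\ge1$ be an integer, $v>0$, $0<\varepsilon\le1$ and $R=\sqrt{vq}/e$. Suppose $|\ell_1|,|\ell_2|\le\varepsilon R/(8q)$. Then there are probability measures $\pi_\ell$ on $[-R,R]$, for $\ell\in\{0,\ell_1,\ell_2\}$, with mean zero and variance at most $2\varepsilon R^2$, such that
$$\pi_\ell(\{\ell\})\ge1-\varepsilon,\qquad\chi^2\big(\pi_\ell*N(0,v)\,\big\|\,\pi_0*N(0,v)\big)\le2\varepsilon^2e^{-q}.$$

The second lemma shows that, once its diagonal entry is randomized, a row of the precision matrix is essentially no easier to learn than a Gaussian mean.

**Lemma A.3.** Fix $\Gamma\succeq I/2$, $\zeta\le1/4$ and an interval $J\subset[1,\infty)$ of length one. Let $b\sim\Lambda$, and let $w$ be independent of $b$ and uniform on $J$. Let $Q_\Lambda$ be the marginal law of $n$ centered Gaussian samples with precision matrix
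$$\begin{pmatrix}w&b^\top\\ b&\Gamma\end{pmatrix},$$
where the samples may be drawn arbitrarily if $|b|^2>\zeta$. With $v=1/(4n)$, any two laws $\Lambda,\Lambda'$ satisfy
$$\mathrm{TV}(Q_\Lambda,Q_{\Lambda'})\le\mathrm{TV}\big(\Lambda*N(0,vI),\Lambda'*N(0,vI)\big)+4\zeta+\frac2n+(\Lambda+\Lambda')(|b|^2>\zeta).$$

*Proof of Theorem 4.3.* Let $1\le m\le d/2$ and $0<\delta\le1$. Draw $\theta$ uniformly from $\{0,1\}^m$, put $\theta_i=0$ for $i>m$, and define
$$L_\theta=-z_\theta z_\theta^\top,\qquad(z_\theta)_i=(1+\delta\theta_i)/\sqrt d .$$
Each $L_\theta$ has rank one and satisfies Assumption 4.2.

Given $\widehat L$, choose $\widehat\theta_i$ according to which of the two possible values of $((L_\theta)_{ij})_{j>m}$ is nearer to $(\widehat L_{ij})_{j>m}$. Each wrong bit contributes at least $\delta^2/(8d)$ to the squared error. Suppose that
$$\mathbb P(\widehat\theta_i\ne\theta_i)\ge2/5\quad\text{for all }i\le m.\tag{A.1}$$
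Then at least $m/5$ bits are wrong with probability at least $1/4$, so
$$\mathbb P\big(\|\widehat L-L_\theta\|_F^2\ge m\delta^2/(40d)\big)\ge1/4.\tag{A.2}$$
We apply this to each term of the rate. The theorem follows by taking the largest of the three bounds.

*The term $d/n$.* Take $S^*=3I$, $m=\lfloor d/2\rfloor$ and $\delta=c\min\{1,\sqrt{d/n}\}$. The eigenvalues of $3I+L_\theta$ lie in $[1,3]$. Changing one bit changes this matrix by at most $C\delta/\sqrt d$ in Frobenius norm. The Kullback–Leibler divergence between the two sample laws is therefore at most $Cn\delta^2/d$. For small $c$, Pinsker's inequality gives (A.1), and (A.2) gives the bound $c\min\{1,d/n\}$.

*The term $s/d^2$ in Regime II.* Take $m=\lfloor s/(2d)\rfloor$, $\delta=1$ and $S^*=3I+L_0-L_\theta$. This matrix has at most $2md\le s$ nonzero off-diagonal entries. Since $\Omega^*=3I+L_0$ does not depend on $\theta$, (A.1) holds.

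*The term $s\kappa/(dnt)$.* We may assume $n\ge d$ and $s\kappa\ge2d^2t$, since otherwise the first bound suffices. Then $\kappa\ge\sqrt d$: either $\kappa^2=n\log(en/d)$, or $\kappa=k$ and $dk^2\ge s\kappa\ge 2d^2$. Set
$$m=\Big\lfloor\frac{\min\{d,s/\kappa\}}2\Big\rfloor,\quad\varepsilon=\frac\kappa{100d},\quad q=\lceil t\rceil,\quad v=\frac1{4n},\quad R=\frac{\sqrt{vq}}e,\quad\delta=\frac{d\varepsilon R}{24q}.$$
Then $m\ge1$ and $\delta^2\asymp\kappa^2/(nt)$. Lemma A.1(i) gives $\delta\le1$. The entries $\ell_{ij}$ of $L_\theta-L_0$ take the values $0$, $-\delta/d$ and $-(2\delta+\delta^2)/d$, so Lemma A.2 applies to them.

Given $\theta$, draw $A_{ij}=A_{ji}\sim\pi_{\ell_{ij}}$ independently for all $i<j$ with $i\le m$. Set the other entries of $A$ to zero. Let $D$ be an independent diagonal matrix with independent entries uniform on $[2,3]$. Define
$$\Omega^*=D+L_0+A,\qquad L^*=L_\theta,\qquad S^*=\Omega^*-L_\theta .$$
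If $\Omega^*$ is not positive definite, let all samples be zero.

We first check that this pair lies in $\mathcal M(s,k)$ with probability $1-o(1)$, uniformly in $\theta$. Each degree is stochastically dominated by a $\mathrm{Bin}(d,\varepsilon)$ variable. Hence all degrees are at most $\kappa\le k$, except with probability $d2^{-\kappa}=o(1)$. Every edge meets $\{1,\dots,m\}$, so on this event $\sum_ik_i\le2m\kappa\le s$.

By Lemma C.3, with probability at least $1-1/d$,
$$\|A\|_2\le CR\big(\sqrt{\kappa\log d}+\log d\big)\le d^{-1/5}.\tag{A.3}$$
The last step uses $R^2\le t/n$, $\kappa^2\le2nt$, $t\le\log(2d)$ and $n\ge d$. On this event the eigenvalues of $\Omega^*$ lie in $[1/2,7/2]$.

To verify (A.1), fix $i\le m$. Reveal $\theta_{-i}$ and $\Gamma=\Omega^*_{-i,-i}$, which are jointly independent of $\theta_i$. By (A.3), $\Gamma\succeq I/2$ with probability $1-o(1)$.

Given $\theta$ and $\Gamma$, the entry $\Omega^*_{ii}$ is uniform on an interval of length one in $[1,\infty)$. It is independent of $b=\Omega^*_{-i,i}$, whose coordinates are independent with laws $\pi_{\ell_{ij}}$ shifted by $-1/d$. By (A.3), $|b|^2\le\zeta:=4d^{-2/5}$ with probability at least $1-1/d$.

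For either value of $\theta_i$, compare the law of $b+N(0,vI)$ with the law obtained by using $\pi_0$ in every coordinate. Since $e^q\ge\kappa^2/d$, the $\chi^2$ divergence is at most
$$\exp(2d\varepsilon^2e^{-q})-1\le\exp(2\cdot10^{-4})-1 .$$
The two laws of $b+N(0,vI)$ are thus within total variation $0.02$ of each other. By Lemma A.3, the two conditional laws of the data are within $0.02+o(1)$. This proves (A.1).

Consequently, with probability at least $1/5$, the pair lies in $\mathcal M(s,k)$ and the squared error is at least
$$\frac{m\delta^2}{40d}\asymp\min\Big\{\frac{\kappa^2}{nt},\frac{s\kappa}{dnt}\Big\}.$$
If $s\le d\kappa$, this is the required term. Otherwise $\kappa<k$, and Lemma A.1(i) shows that it has order one. ∎

### A.2 Proof of Theorem 4.4

The first lemma splits the score into signal, bias and noise. It uses only Assumption 4.1, and its constants $C$ depend only on $\nu$.

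**Lemma A.4.** Fix $\gamma\in(0,1]$, and let $d$ be large in terms of $\gamma$ and $\nu$. Let $N\ge4d$, $1\le\tau\le\log(2d)$, $B=e^{\tau/16}$ and $1\le\omega\le\sqrt{N\tau}/(8\nu)$. Let $L$ be a fixed symmetric matrix, put $\Delta=L^*-L$, and suppose $\omega\|\Delta\|_{\infty,\infty}\le\gamma$. Then, with probability at least $1-e^{-N/32}$,
$$\Psi_\omega(L)=\Delta+E+W,$$
where $E$ and $W$ are symmetric and have the following properties.

(i) $E$ is deterministic and $E_{ii}=-\Delta_{ii}$. On edges, $|E_{ij}|\le C/\omega$. On all other pairs $i\neq j$,
$$|E_{ij}|\le\gamma|\Delta_{ij}|+CB\big(|L^*_{ij}|+1/d\big)/\sqrt N .$$

(ii) $W$ has mean zero. It is a $CB^2/\sqrt N$-Lipschitz function, in Frobenius norm, of the standard Gaussian matrix $X(\Omega^*)^{1/2}$. Moreover $\|W\|_2\le CB^2\sqrt{d/N}$ with probability at least $1-e^{-d}$.

For $Z\in\mathbb R^{d\times r}$, write $H(Z)=Z-Z^*U$, where the orthogonal matrix $U$ minimizes $\|Z-Z^*U\|_F$. Constants $C_\gamma$ may depend on $\gamma$.

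**Lemma A.5.** Let $\gamma$ be small enough, and let $c_1$ be small enough in terms of $\gamma$. Suppose that $\omega_1\alpha/d\le\gamma$ at batch size $N_0$, and that $s\le c_1d^2$ in Regime II. Then, with probability at least $1-\exp(-d^{1/5})$, the output $Z$ of Algorithm 2 has $r$ columns and $\|H(Z)\|_F\le\sqrt\sigma/3$.

**Lemma A.6.** Let $\gamma$ be small enough. Fix $Z=\Pi(Z)$, and let $Z^+$ be its update from a batch of size $N\ge4d$. Put $H=H(Z)$ and $H^+=H(Z^+)$. Suppose that
$$\|H\|_F\le\sqrt\sigma/3,\qquad\omega_1\|ZZ^\top+L^*\|_{\infty,\infty}\le\gamma.\tag{A.4}$$
Then, with probability at least $1-\exp(-d^{1/5})$,
$$\|H^+\|_F\le(1-\rho)\|H\|_F+C_\gamma\sqrt{\bar\varphi(N)},\tag{A.5}$$
$$\|H^+\|_{2,\infty}\le(1-\rho)\|H\|_{2,\infty}+C_\gamma\Big(\frac{\|H\|_F+\sqrt{\bar\varphi(N)}+k/\omega_1}{\sqrt d}+\frac{d^{1/4}}{\sqrt N}\Big).\tag{A.6}$$

*Proof of Theorem 4.4.* We choose $\gamma$, $c_1$ and $c_0$ in this order. The definition of $N_0$ and Lemma A.1(ii) give $N_0\ge4d$ and $c_1/8\le\varphi(N_0)\le c_1$. If the algorithm stops at Step 2, then $\bar\varphi(n)\ge c_1/64$, and the claim follows from $\|L^*\|_F\le\alpha$. Assume from now on that it does not stop there.

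Put $\zeta=k/d+d^{-1/5}$. In Regime I, the inequality $s\kappa\le dk^2$ gives, for every batch size $N$,
$$\omega_1\sqrt{\varphi(N)}\le\sqrt{dt+k^2}\le d\zeta.\tag{A.7}$$
In particular $\omega_1(N_0)/d\le\zeta\sqrt{8/c_1}$, so Lemma A.5 applies when $c_0$ is small. In Regime II it applies because of the cap. If $r=0$, we are done.

Let $H^j$ be the error before iteration $j$, and put $x_j=\omega_1(N_j)\|H^j\|_{2,\infty}/\sqrt d$. We show by induction that
$$\|H^j\|_F\le\min\big\{\sqrt\sigma/3,\ C_1\sqrt{\bar\varphi(N_j)}\big\},\qquad\text{and, in Regime I,}\quad x_j\le C_2\zeta.\tag{A.8}$$
Here $C_1$ and $C_2$ may depend on $\gamma$ and $c_1$, but not on $c_0$. For $j=0$, this follows from Lemma A.5, the bounds on $\varphi(N_0)$ and $\omega_1(N_0)$ above, and $\|H^0\|_{2,\infty}\le2\sqrt{\alpha/d}$.

Assume (A.8) at step $j$. In Regime I,
$$\omega_1\|ZZ^\top+L^*\|_{\infty,\infty}\le2\sqrt\alpha\,x_j\le\gamma$$
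when $c_0$ is small. In Regime II the cap gives the bound $\gamma$ directly. So (A.4) holds, and Lemma A.6 applies conditionally on the earlier batches.

Since $\bar\varphi(N_j)\le2c_1$, inequality (A.5) preserves the bound $\sqrt\sigma/3$ when $c_1$ is small. By Lemma A.1(ii), both $\omega_1$ and $\sqrt{\bar\varphi}$ change between consecutive batches by a factor of at most $(1+\rho/4)^{3/2}\le1+\rho/2$. Hence, for large $C_1$,
$$\|H^{j+1}\|_F\le(1+\rho/2)\big((1-\rho)C_1+C_\gamma\big)\sqrt{\bar\varphi(N_{j+1})}\le C_1\sqrt{\bar\varphi(N_{j+1})}.$$
In Regime I, (A.6) and (A.7) similarly give, for large $C_2$,
$$x_{j+1}\le(1-\rho/2)x_j+C_\gamma(C_1+1)\zeta\le C_2\zeta .$$
This completes the induction.

The batches grow geometrically, so the number $T$ of iterations satisfies $T\le C\log n$ and $N_T\ge cn$. Therefore
$$\|\widehat L-L^*\|_F^2\le4\alpha\|H^T\|_F^2\le C\bar\varphi(n).$$
The error is also bounded by a constant. Finally, $\|H^T\|_F\le\sqrt\sigma/3$ implies that the last iterate has rank $r$. A union bound over the batches gives the stated probability. ∎

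### A.3 Proof of Corollary 4.5

The loss of Algorithm 1 never exceeds $4\alpha^2$. For $n\le\exp(d^{1/6})$, the failure event in Theorem 4.4 thus contributes $O(1/n)$ to the risk. With Theorem 4.3 this proves the first claim.

We simplify the rate using Lemma A.1(i). If $\kappa<k$, then $\kappa/(nt)\asymp1/\kappa$. This gives (4.1), and both sides of (4.2) have order one.

If $\kappa=k$, then (4.2) is immediate. For (4.1), we then have $\kappa=d$, so both $s\kappa/(dnt)$ and the middle term of (4.1) are $O(s/d^2)$. ∎

### A.4 Proof of Theorem 4.9

*Lower bound.* The hypotheses give $d':=\lfloor d/r\rfloor\ge k$. Take $r$ diagonal blocks of size $d'$, and let the remaining coordinates be independent standard normal variables. In each block, independently, use the prior of Section A.1 with $s=d'k$, conditioned on membership in the class. The resulting pair lies in $\mathcal M_r(k)$.

By independence, the Bayes risks of the blocks add. By the calculation in Section A.3, each is at least
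$$c\min\Big\{1,\frac{k^2}{n\log(e+k^2/d')}\Big\}\gtrsim\frac{k^2}{n\log d}.$$

*Upper bound.* Let $\mathcal K=\{M\succeq0:\max_iM_{ii}\le2\alpha r/d\}$ and $M^*=-L^*$. Start from $M=0$ and use fresh batches of sizes $N_j=2^j\lceil k^2/\log d\rceil$ while samples remain. For a batch of size $N$, put $\omega=c\sqrt{N\log d}$ and $\mu=Ck/\omega$, and update by
$$M^+=\arg\min_{M'\in\mathcal K}\ \tfrac12\big\|M'-M+\Psi_\omega(-M)\big\|_F^2+\mu\operatorname{tr}M'.$$

For small $c$, the bound $n\le d^2/(r^2\log d)$ lets us apply Lemma A.4 with $\gamma=1/2$, $\tau=\epsilon_0\log d$ and $\Delta=M-M^*$. Write $E+W=P+Q$, where $Q$ is the part of $E$ on off-diagonal non-edges. Except with probability $e^{-cd}$,
$$\|P\|_2\le Cd^{\epsilon_0/8}\sqrt{d/N}+C(k+1)/\omega\le\mu,\qquad\|Q\|_F\le\tfrac12\|\Delta\|_F+\mu\sqrt r,$$
provided the constant in $\mu$ is large enough.

Put $\Delta^+=M^+-M^*$. First-order optimality gives
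$$\|\Delta^+\|_F^2\le-\langle Q,\Delta^+\rangle-\langle P+\mu I,\Delta^+\rangle .$$
We have $0\preceq P+\mu I\preceq2\mu I$, and $\Delta^+$ has at most $r$ negative eigenvalues. The second term is therefore at most $2\mu\sqrt r\|\Delta^+\|_F$. Hence
$$\|\Delta^+\|_F\le\tfrac12\|\Delta\|_F+3\mu\sqrt r .$$

Initially $\|\Delta\|_F\le\alpha\sqrt r$. By induction, the squared error before step $j$ is at most $Crk^2/(N_j\log d)$. At termination $N_j\ge n/2$, and we return $-M$. The loss is always $O(r^2)$, so the failure events contribute negligibly. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

Let $u=N/d\ge1$ and $x=u\log(eu)$. Then
$$\tfrac12\log(eu)\le\log(e+x)\le2\log(eu).$$
We have $\kappa^2/d\le x$, with equality if $\kappa<k$. Part (i) follows because $y/\log(e+y)$ is increasing.

For (ii), note that $1\le\kappa_{N'}/\kappa_N\le N'/N$. Concavity of $\log(e+y)$ gives $1\le t_{N'}/t_N\le(N'/N)^2$. Substituting these bounds into (3.2) proves the claim. ∎

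### B.2 Proof of Lemma A.2

Let $f$ be a polynomial of degree at most $q$. Bernstein's inequality for polynomials gives $|f'(x)|\le(2q/R)\sup_{[-R,R]}|f|$ for $|x|\le R/2$. So, for $\ell\in\{\ell_1,\ell_2\}$, the functional $f\mapsto f(\ell)-f(0)$ has norm at most $\varepsilon/4$.

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\mu_\ell$ on $[-R,R]$ with total variation norm at most $\varepsilon/4$. Taking $f=1$ shows that $\mu_\ell$ has total mass zero.

Put $\mu_0=0$. Let $\bar\mu$ be the sum of $|\mu_{\ell_1}|+|\mu_{\ell_2}|$ and its reflection about zero, and let $w\le\varepsilon$ be its mass. Define
$$\pi_\ell=\frac{\delta_\ell+\bar\mu-\mu_\ell}{1+w},$$
where $\delta_\ell$ is the point mass at $\ell$. These are probability measures with $\pi_\ell(\{\ell\})\ge1-\varepsilon$.

The moments of $\pi_\ell$ and $\pi_0$ agree up to order $q$. For every $j\ge1$, their $j$th moments differ by at most $\varepsilon R^j$. Since $\pi_0$ is symmetric with variance at most $\varepsilon R^2$, the claims about the mean and variance follow.

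The density of $\pi_0*N(0,v)$ is at least half the density of $N(0,v)$. Expanding the difference of the two densities in Hermite polynomials gives
$$\chi^2\le2\sum_{j>q}\frac{\varepsilon^2R^{2j}}{j!\,v^j}\le2\varepsilon^2\sum_{j>q}\Big(\frac q{ej}\Big)^j\le2\varepsilon^2e^{-q}.\qquad∎$$

### B.3 Proof of Lemma A.3

Put $w'=w-b^\top\Gamma^{-1}b$. Given $b$ with $|b|^2\le\zeta$, the variable $w'$ is uniform on a translate of $J$ by at most $2\zeta$. Modify the experiment so that $w'$ is uniform on $J$ and independent of $b$. This changes $Q_\Lambda$ by at most $2\zeta+\Lambda(|b|^2>\zeta)$ in total variation, and likewise for $\Lambda'$.

In the modified experiment, the first coordinate $x_l$ of sample $l$ has law $N(0,1/w')$. Given $x_l$, the remaining coordinates $y_l$ have law $N(-\Gamma^{-1}b\,x_l,\Gamma^{-1})$.

Reveal $w'$ and $x=(x_1,\dots,x_n)$, whose joint law does not depend on $b$. Conditionally on them, a sufficient statistic for $b$ is
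$$-\Gamma\sum_lx_ly_l/|x|^2\sim N\big(b,\Gamma/|x|^2\big).$$
Since $w'\ge1$, Chebyshev's inequality gives $|x|^2\le2n$ with probability at least $1-2/n$. On this event $\Gamma/|x|^2\succeq vI$, so the statistic can be generated from $b+N(0,vI)$ by adding independent noise. The data processing inequality completes the proof. ∎

### B.4 Proof of Lemma A.4

*Distribution of one entry.* Fix $i\ne j$. The inverse of the $\{i,j\}$ block of $(X^\top X)^{-1}$ is a Schur complement of $X^\top X$. It is therefore a $2\times2$ Wishart matrix $T$ with $p+1$ degrees of freedom, whose scale is the inverse of the $\{i,j\}$ block of $\Omega^*$.

Put $g=\Omega^*_{ii}\Omega^*_{jj}-(\Omega_{ij}^*)^2\le\nu^2$. Gaussian regression of coordinate $i$ on coordinate $j$ gives independent variables $u_1\sim\chi^2_p$, $u_2\sim\chi^2_{p+1}$ and $z\sim N(0,1)$ such that
$$T_{ii}-\frac{T_{ij}^2}{T_{jj}}=\frac{u_1}{\Omega^*_{ii}},\qquad T_{jj}=\frac{u_2\Omega^*_{ii}}g,\qquad-\frac{T_{ij}}{T_{jj}}=\frac{\Omega^*_{ij}}{\Omega^*_{ii}}+\frac z{\sqrt{\Omega^*_{ii}T_{jj}}}.$$
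Write $a=p/u_1$ and $V^\circ=(Y_{ii}Y_{jj}-Y_{ij}^2)/p$. Inverting $T$ yields
$$V^\circ=ag/u_2,\qquad Y_{ij}=a\Omega^*_{ij}+\sqrt{aV^\circ}\,z .$$
Both $V^\circ$ and $V_{ij}$ are functions of $(u_1,u_2)$. Integrating over $z$ therefore gives
$$\mathbb E\Psi_\omega(L)_{ij}=\omega^{-1}\mathbb E\big[\xi\sin\big(\omega(a\Omega^*_{ij}-L_{ij})\big)\big],\qquad\xi=\exp\big(\omega^2(V_{ij}-aV^\circ)/2\big).$$

*Bias.* Since $p\ge3N/4$, we have $\xi\le\exp(\omega^2V_{ij}/2)\le B$. Unless $\min\{u_1,u_2\}<p/2$, we have $V_{ij}=V^\circ$ and $|\xi-1|\le B^2|a-1|$. The exceptional event has probability at most $2e^{-cN}$, and $\mathbb E|a-1|\le C/\sqrt N$. Hence
$$\mathbb E|\xi-1|\le CB^2/\sqrt N=o(1).$$
In particular $|\mathbb E\Psi_\omega(L)_{ij}|\le2/\omega$.

On a non-edge, $a\Omega^*_{ij}-L_{ij}=\Delta_{ij}+(a-1)L^*_{ij}$. Using $|\sin y-y|\le|y|^3/6$, we obtain
$$|\mathbb E\Psi_\omega(L)_{ij}-\Delta_{ij}|\le\big(\gamma^2/6+o(1)\big)|\Delta_{ij}|+CB|L^*_{ij}|/\sqrt N.\tag{B.1}$$

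*Noise.* Let $\Xi=X(\Omega^*)^{1/2}$. Let $\mathcal E$ be the set of $N\times d$ matrices with least singular value at least $\sqrt N/4$. By Lemma C.2, $\mathbb P(\Xi\notin\mathcal E)\le e^{-N/32}$.

For $\Xi_1,\Xi_2\in\mathcal E$ and $K_l=(\Xi_l^\top\Xi_l)^{-1}$, we have
$$K_1-K_2=K_1\big[(\Xi_2-\Xi_1)^\top\Xi_2+\Xi_1^\top(\Xi_2-\Xi_1)\big]K_2 .$$
Also $\|K_l\|_2\le16/N$ and $\|\Xi_lK_l\|_2\le4/\sqrt N$. Thus $Y$ is $C/\sqrt N$-Lipschitz on $\mathcal E$, and $\|Y\|_2\le16\nu$ there.

For two such values $Y,Y'$, the definition of $V$ gives $\|V-V'\|_F\le C\sqrt d\,\|Y-Y'\|_F/N$. The partial derivatives of (3.3) in $Y_{ij}$ and $V_{ij}$ are bounded by $B$ and $\omega B/2$. Since $\omega\sqrt d/N\le\sqrt\tau\le CB$, the score is $CB^2/\sqrt N$-Lipschitz on $\mathcal E$.

Extend the score from $\mathcal E$ to all matrices by Kirszbraun's theorem. Then project its values onto the convex set of symmetric matrices with zero diagonal and entries in $[-B/\omega,B/\omega]$. The resulting function $F$ has the same Lipschitz bound and equals the score on $\mathcal E$.

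Set $W=F-\mathbb EF$ and $E=\mathbb EF-\Delta$. The entries of $\mathbb EF$ and $\mathbb E\Psi_\omega(L)$ differ by at most $2Be^{-N/32}/\omega$. So (i) follows from (B.1) and the bound $2/\omega$.

By Lemma C.2, $x^\top Wy$ is sub-Gaussian with parameter $CB^2/\sqrt N$ for unit vectors $x,y$. A union bound over $1/4$-nets of the sphere gives the bound on $\|W\|_2$. ∎

### B.5 Proof of Lemma A.5

Apply Lemma A.4 with $N=N_0$, $\tau=t$ and $L=0$. Both $\widehat M$ and $M^*=-L^*$ have nuclear norm at most $\alpha$ and entries bounded by $\alpha/d$. The projection inequality gives
$$\begin{aligned}\|\widehat M-M^*\|_F^2&\le\langle M^*-\widehat M,E+W\rangle\le2\alpha\|W\|_2+\frac{2\alpha}d\|E\|_{1,1}\\&\le C\Big(\gamma+\frac1d+e^{t/8}\sqrt{\frac dN}+\frac s{d\omega_1}\Big).\end{aligned}$$

Since $e^t\le4(N/d)^2$ and $d/N\le c_1$, the third term is at most $Cc_1^{1/4}$. For the last term there are three cases.

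- If $\omega_1$ is capped, it is at most $C_\gamma s/d^2\le C_\gamma c_1$.
- If $\omega_1$ is uncapped and $\kappa=k$, its square is at most $Csk/(dNt)\le Cc_1$.
- If $\omega_1$ is uncapped and $\kappa<k$, it is at most $Cs\kappa/(dNt)\le Cc_1$, by Lemma A.1(i).

Choosing $\gamma$ and then $c_1$ small gives $\|\widehat M-M^*\|_F\le\sigma/10$. By Weyl's inequality, exactly $r$ eigenvalues are kept. The truncated matrix is within $\sigma/5$ of $M^*$ in Frobenius norm, so Lemma C.1 gives $\|H(Z)\|_F\le\sqrt\sigma/3$. The projection $\Pi$ does not increase this error, because it fixes every $Z^*U$. ∎

### B.6 Proof of Lemma A.6

Write $\bar Z=Z-H=Z^*U$ and
$$\Delta=L^*+ZZ^\top=HZ^\top+\bar ZH^\top .$$
The matrices $Z$ and $\bar Z$ have spectral norm at most $\sqrt\alpha$ and row norms at most $\sqrt{\alpha/d}$.

*Step 1: the gradient error.* Apply Lemma A.4 to $\omega_0$ with $\tau=1$ and to $\omega_1$ with $\tau=t$. Call the noise matrices $W^{(0)}$ and $W^{(1)}$. Separating edges, non-edges and the diagonal gives, for $a=0,1$,
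$$e_{a,i}:=|(G^{(a)}-\Delta Z)_i|\le|(W^{(a)}Z)_i|+C\gamma|\Delta_i|+\frac C{\sqrt N}+\frac{Ck_i}{\omega_a\sqrt d}.$$

Compare $G_i$ with the projection of $(\Delta Z)_i$ onto the same ball. Projection is nonexpansive and the ball has diameter $2\lambda$. Therefore
$$\begin{aligned}|(G-\Delta Z)_i|&\le\min\{e_{0,i},2\lambda\}+(e_{1,i}-\lambda)_+\\&\le u_i+C\gamma|\Delta_i|+C/\sqrt N+C\beta_i,\end{aligned}\tag{B.2}$$
where
$$u_i=|(W^{(0)}Z)_i|+\big(|(W^{(1)}Z)_i|-\lambda\big)_+,\qquad\beta_i=\frac{k_i}{\omega_1\sqrt d}+\min\Big\{\frac{k_i}{\omega_0\sqrt d},\lambda\Big\}.$$

*Step 2: the noise.* Since $r\le\alpha/\sigma$, Lemma C.2 gives
$$\mathbb E|(W^{(0)}Z)_i|^2\le C/N,\qquad \mathbb E|(W^{(1)}Z)_i|^4\le Ce^{t/2}/N^2 .$$
The inequality $(y-\lambda)_+^2\le y^4/\lambda^2$ then yields $\mathbb Eu_i^2\le C/N$. The vector $u$ is a $Cd^{1/8}/\sqrt N$-Lipschitz function of $\Xi$. By Lemma C.2 again, except with probability $Cd\exp(-cd^{1/4})$,
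$$|u|\le C\sqrt{d/N},\qquad\max_iu_i\le Cd^{1/4}/\sqrt N.\tag{B.3}$$

*Step 3: the edges.* We claim that
$$\sum_i\min\{\beta_i^2,1/d\}\le C_\gamma\bar\varphi(N).\tag{B.4}$$
The first summand of $\beta_i$ contributes
$$\frac1d\sum_i\min\Big\{\frac{k_i^2}{\omega_1^2},1\Big\}\le\frac sd\min\Big\{\frac k{\omega_1^2},\frac1{\omega_1}\Big\}.$$
If $\omega_1$ is capped, this is at most $C_\gamma s/d^2$. Otherwise it is at most $Cs\kappa/(dNt)$. To see this, use the first entry of the minimum when $\kappa=k$, and the second entry with Lemma A.1(i) when $\kappa<k$.

For the second summand of $\beta_i$ there are three cases.

- If $\omega_0$ is capped, then $\omega_0=\omega_1$, and the preceding bound applies.
- If $\omega_0$ is uncapped and $\kappa^2\le d$, then $k=\kappa$. The sum of squares is at most $k^2/\omega_0^2\le Cd/N$.
- If $\omega_0$ is uncapped and $\kappa^2>d$, then $te^{t/4}\le Ce^{t/2}\le C\kappa/\sqrt d$. The sum of squares is at most
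$$\sum_i\frac{\lambda k_i}{\omega_0\sqrt d}\le\frac{Cse^{t/4}}{N\sqrt d}\le\frac{Cs\kappa}{dNt}.$$

This proves (B.4).

*Step 4: the Frobenius error.* Lemma C.1 and (A.4) give $\|\Delta\|_F^2\ge\frac45\sigma\|H\|_F^2$ and $\|HH^\top\|_F\le\frac12\|\Delta\|_F$. Hence
$$\langle\Delta Z,H\rangle=\tfrac12\langle\Delta,\Delta+HH^\top\rangle\ge\tfrac14\|\Delta\|_F^2 .$$
Also $\|\Delta Z\|_F^2\le\alpha\|\Delta\|_F^2$. With $\eta=1/(4\alpha)$, we obtain
$$\|H-\eta\Delta Z\|_F^2\le\|H\|_F^2-\tfrac\eta4\|\Delta\|_F^2\le(1-2\rho)^2\|H\|_F^2 .$$

The row projection gives
$$|Z^+_i-\bar Z_i|\le\min\Big\{2\sqrt{\alpha/d},\ |(H-\eta\Delta Z)_i|+\eta|(G-\Delta Z)_i|\Big\}.\tag{B.5}$$
Because of the first entry of this minimum, we may replace $\beta_i$ by $\min\{\beta_i,d^{-1/2}\}$ when we insert (B.2). Now use (B.3), (B.4) and $\|\Delta\|_F\le2\sqrt\alpha\|H\|_F$ to get
$$\|Z^+-\bar Z\|_F\le(1-2\rho+C\gamma)\|H\|_F+C_\gamma\sqrt{\bar\varphi(N)}.\tag{B.6}$$
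For small $\gamma$ this proves (A.5), since $\|H^+\|_F\le\|Z^+-\bar Z\|_F$.

*Step 5: the row errors.* We have
$$(H-\eta\Delta Z)_i=H_i(I-\eta Z^\top Z)-\eta\bar Z_iH^\top Z,\qquad|\Delta_i|\le\sqrt\alpha\,|H_i|+\sqrt{\alpha/d}\,\|H\|_F .$$
Since $\frac49\sigma I\preceq Z^\top Z\preceq\alpha I$, we also have $\|I-\eta Z^\top Z\|_2\le1-2\rho$. Combine these facts with (B.2), (B.3), (B.5) and $\lambda\le2d^{1/4}/\sqrt N$. For small $\gamma$,
$$|Z_i^+-\bar Z_i|\le(1-\rho)|H_i|+C\Big(\frac{\|H\|_F+k/\omega_1}{\sqrt d}+\frac{d^{1/4}}{\sqrt N}\Big).$$

It remains to account for the new rotation $U^+$. By its optimality,
$$\sqrt\sigma\,\|U^+-U\|_F\le\|Z^*(U^+-U)\|_F\le2\|Z^+-\bar Z\|_F .$$
Replacing $U$ by $U^+$ therefore changes each row error by at most $C\|Z^+-\bar Z\|_F/\sqrt d$. Together with (B.6), this proves (A.6). ∎

## C Auxiliary Lemmas

**Lemma C.1** (Tu et al., 2016). If $Z,Z^*\in\mathbb R^{d\times r}$ and $Z^{*\top}Z^*\succeq\sigma I$, then
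$$\|ZZ^\top-Z^*Z^{*\top}\|_F^2\ge2(\sqrt2-1)\,\sigma\,\|H(Z)\|_F^2 .$$

**Lemma C.2** (see Vershynin, 2010). Let $\Xi$ be an $N\times d$ standard Gaussian matrix, and let $y>0$. If $f$ is real-valued and $b$-Lipschitz in Frobenius norm, then
$$\mathbb P\big(f(\Xi)-\mathbb Ef(\Xi)>y\big)\le e^{-y^2/(2b^2)}.$$
For $N\ge d$, the least singular value of $\Xi$ is at least $\sqrt N-\sqrt d-y$ with probability at least $1-e^{-y^2/2}$.

**Lemma C.3** (Tropp, 2012). Let $A$ be a sum of independent, centered, symmetric $d\times d$ matrices, each of spectral norm at most $R$. Then, for $y>0$,
$$\mathbb P(\|A\|_2\ge y)\le2d\exp\Big(-\frac{y^2/2}{\|\mathbb EA^2\|_2+Ry/3}\Big).$$
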